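# Convergence Order and Worst-Case Cost of Root-Finding Expected Improvement for Computer Model Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon and Shashaani calibrate a computer model by searching for a root of its signed discrepancy with a two-sided version of expected improvement. We ask how fast this search converges. For a Matérn kernel of smoothness $\nu>1$, a nondegenerate root set and a sufficiently fine initial design, we prove that a search starting away from the boundary converges doubly exponentially. Its order is at least an explicit number $q_\nu\in(1,2)$ that does not depend on the number of parameters, and no deterministic method based on function values can guarantee a higher order. The proof rests on an exact invariance: each evaluation leaves the uncertainty about tangential derivatives unchanged, which forces the iterates onto a single smooth curve. We also determine the worst-case error after $T$ evaluations in dimension $d$. It is of order $T^{-\nu/(2d)}$, the square root of the minimax rate, whether or not a root exists. A simple acceptance test restores the minimax rate and preserves the optimal order.

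## 1 Introduction

When a computer model is expensive to run, the cost of calibrating it is essentially the number of parameter values that must be tried. Bayesian optimization reduces this number by fitting a kriging metamodel and selecting each new parameter with an acquisition function, most often expected improvement (EI) [1]. Jeon and Shashaani [2, 3] fit the metamodel to the *signed* average residual and redesign the acquisition function to look for its roots. They also restrict the search to boxes spanned by evaluations of opposite sign, which they call the reduced search space (RSS).

Their experiments show substantial gains over minimization. Their theory bounds the distance between the roots and the least-squares solution, but gives no rate in the number of evaluations. A classical root finder is judged by its order of convergence and by its behavior on unfavorable functions. This paper determines both for root-finding expected improvement.

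### 1.1 Problem Statement

Let $\Theta=[0,1]^d$, and let $f$ be the signed discrepancy on a fixed dataset, denoted $\tilde f_n$ in [3]. Evaluations of $f$ are noise-free. Its root set is $\Theta^*:=\{\theta\in\Theta:f(\theta)=0\}$. After evaluating $\Theta_t=\{\theta_1,\dots,\theta_t\}$, zero-mean kriging with a fixed kernel $k$ gives the prediction $\eta_t(\theta)\sim\mathcal N(\mu_t(\theta),\sigma_t^2(\theta))$. Define

$$
v_t:=\min_{i\le t}|f(\theta_i)|,\qquad r_t:=v_t-\min_\Theta|f|.
$$

Starting from an initial design $\Theta_p$, the search of [3, Section 4.1] selects

$$
\theta_{t+1}\in\arg\max_{\theta\in\Theta}\widetilde{\mathrm{EI}}_t(\theta),\qquad
\widetilde{\mathrm{EI}}_t(\theta):=\mathbb E\big[(v_t-|\eta_t(\theta)|)_+\big].
\tag{RF-EI}
$$

Ties are broken arbitrarily, and the search stops if $v_t=0$. RSS is used only where we say so.

Unless stated otherwise, $k$ is a Matérn kernel of smoothness $\nu>0$ with $k(\theta,\theta)=1$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm [4, Section 3.1]. We assume throughout that $\|f\|_{\mathcal H}\le B$.

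### 1.2 Order of Convergence and Root Finding

Let $a_t:=\max\{1,\log(1/v_t)\}$, with $a_t=\infty$ once a root has been hit. A search has *order at least* $q$ if $\liminf_t a_t^{1/t}\ge q$, and *order at most* $q$ if $\limsup_t a_t^{1/t}\le q$. Informally, order $q$ means that each evaluation multiplies the number of correct digits by $q$.

For $\nu>1$, let $q_\nu\in(1,2)$ be the unique solution of

$$
\sum_{j\ge0}w_j(\nu)\,q^{-j-1}=1,\qquad w_j(\nu):=\min\{1,(\nu-j)_+\}.
\tag{1}
$$

The weights sum to $\nu$. The number $q_\nu$ is continuous in $\nu$ and increases to $q_\infty:=2$. For example,

$$
q_{3/2}=\tfrac{1+\sqrt3}{2}\approx1.37,\qquad q_2=\tfrac{1+\sqrt5}{2}\approx1.62,\qquad q_{5/2}\approx1.74 .
$$

For integer $\nu$, these are the orders of the classical one-dimensional methods that interpolate the last $\nu$ values [5, 6]. Brent, Winograd and Wolfe [7] showed that methods based on function values cannot exceed order $2$. Novak, Ritter and Woźniakowski [8] showed that a secant–bisection hybrid is almost optimal on average under an integrated Wiener measure.

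Those methods are built to work on a line. In contrast, (RF-EI) may move anywhere in $\Theta$, and its target is typically a whole hypersurface. It is not evident that its past evaluations will be aligned well enough to be reused.

### 1.3 Metamodeling and Convergence Rates

The criterion in (RF-EI) is an instance of composite EI, for which Astudillo and Frazier [9] proved consistency. With $v_t$ replaced by a multiple of $\sigma_t(\theta)$, it is the expected feasibility function of [10].

For minimization, Bull [4] proved that the minimax error on a ball of $\mathcal H$ is of order $T^{-\nu/d}$, and that standard EI attains this rate when $\nu<1$. Iwazaki [11] obtained nearly minimax rates for confidence-bound sampling. These rates are polynomial and concern criteria that increase with $\sigma_t$. The two-sided criterion decreases when $\sigma_t$ is large, because an uncertain prediction is unlikely to fall in $[-v_t,v_t]$. We will see that this feature accounts for both its speed and its poor worst case. To our knowledge, neither its order nor its worst-case rate has been determined before.

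### 1.4 Contributions and Paper Organization

We make three contributions. First, we show that (RF-EI) attains order $q_\nu$ in every dimension, without any search space reduction, and that this order is optimal among deterministic methods. Second, we show that it needs on the order of $\varepsilon^{-2d/\nu}$ evaluations to reach accuracy $\varepsilon$ in the worst case, the square of the minimax cost. Third, we give a safeguarded version that is optimal in both senses.

Section 2 collects the properties of the metamodel and the acquisition function. Section 3 treats the order of convergence, Section 4 treats the worst case, and Section 5 concludes. The longer proofs are in the appendices.

### List of Notations

| Symbol | Meaning |
|---|---|
| $f,\ \Theta^*$ | signed discrepancy and its root set |
| $\Theta_t,\ p$ | first $t$ design points, size of the initial design |
| $v_t,\ r_t$ | best absolute discrepancy and its optimality gap |
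| $\mathcal I_t,\ \Pi_t$ | functions in $\mathcal H$ vanishing on $\Theta_t$, orthogonal projection onto them |
| $w_j(\nu),\ q_\nu$ | weights and order in (1) |
| $Z,\ \phi,\ \Phi$ | standard normal variable, density and distribution function |
| $c,\ C$ | positive constants that may change from line to line |

## 2 Kriging and the Root-Finding Acquisition Function

### 2.1 Kriging

Write $k_\theta:=k(\cdot,\theta)$. We use the standard identities

$$
f-\mu_t=\Pi_tf,\qquad
\sigma_t(\theta)=\|\Pi_tk_\theta\|_{\mathcal H}=\sup\{|u(\theta)|:u\in\mathcal I_t,\ \|u\|_{\mathcal H}\le1\}.
\tag{2}
$$

In particular, $|f-\mu_t|\le B\sigma_t$ and $\|\mu_t\|_{\mathcal H}\le B$. For a new point $\theta_{t+1}$, let $N_{t+1}:=\Pi_tk_{\theta_{t+1}}/\sigma_t(\theta_{t+1})$. These functions are orthonormal, $N_{t+1}(\theta_{t+1})=\sigma_t(\theta_{t+1})$, and

$$
\Pi_{t+1}=\Pi_t-\langle\cdot,N_{t+1}\rangle N_{t+1},\qquad
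\mu_{t+1}=\mu_t+\langle f,N_{t+1}\rangle N_{t+1}.
\tag{3}
$$

By the Sobolev embedding theorem, $\mathcal H$ embeds continuously in the Hölder space $C^\alpha(\mathbb R^d)$ for every noninteger $\alpha\in(0,\nu)$. When $\nu>1$, we fix $\beta\in(0,\min\{1,\nu-1\})$. The map $\theta\mapsto k_\theta$ is then continuously differentiable into $\mathcal H$, and we define

$$
G_t(\theta)e:=\Pi_t\,\partial_ek_\theta,\qquad e\in\mathbb R^d .
$$

Thus $\langle G_t(\theta)e,u\rangle=\partial_eu(\theta)$ for $u\in\mathcal I_t$. The norm $\|G_t(\theta)e\|_{\mathcal H}$ is the posterior standard deviation of the derivative in direction $e$.

**Lemma 1 (Bounds on the Predictive Standard Deviation).**

(a) Let $\theta\in\mathbb R^d$ and $0<r\le1$. If the open ball of radius $r$ about $\theta$ contains at most $j$ design points, then
$$
\sigma_t(\theta)\ge c_j\,r^\nu\prod_{a\in\Theta_t}\min\{1,\|\theta-a\|/r\}.
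$$

(b) Suppose every point of $\Theta$ is within a sufficiently small distance $h$ of $\Theta_t$. Then every $u\in\mathcal I_t$ with $\|u\|_{\mathcal H}\le1$ satisfies $|u|\le Ch^\nu$ on $\Theta$. If $\nu>1$, then for $\theta,\theta'\in\Theta$ we also have
$$
\|\nabla u(\theta)\|\le Ch^{\nu-1},\qquad
\|\nabla u(\theta)-\nabla u(\theta')\|\le Ch^{\nu-1}\big(\|\theta-\theta'\|/h\big)^\beta .
$$

(c) If each of $n$ points of $\Theta$ has predictive standard deviation at least $\varepsilon$ given its predecessors, then $n\le C\varepsilon^{-d/\nu}$.

These estimates are of known types. Part (b) is a scattered-zeros inequality as in [12], and part (c) is a form of the bounds in [11, 13]. Appendix A proves the versions used here.

### 2.2 Properties of the Acquisition Function

**Lemma 2 (Bounds on Root-Finding Expected Improvement).** Fix $\theta$, and write $v=v_t$ and $\sigma=\sigma_t(\theta)$.

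(a) $\big|\widetilde{\mathrm{EI}}_t(\theta)-(v-|f(\theta)|)_+\big|\le(B+1)\sigma$.

(b) If $\sigma>0$, then $\widetilde{\mathrm{EI}}_t(\theta)$ is at most $v^2$ times the maximum of the density of $\eta_t(\theta)$ on $[-v,v]$. In particular, it is at most $v^2/(2\sigma)$.

(c) If $r:=v-|f(\theta)|>0$, then $\widetilde{\mathrm{EI}}_t(\theta)\ge\frac12\phi(B+1)\,r\min\{1,r/\sigma\}$.

(d) $v-\widetilde{\mathrm{EI}}_t(\theta)\ge\frac{\Phi(-1)}{B+1}\min\{v,\ |f(\theta)|+\sigma\}$.

*Proof.* By (2), $\eta_t(\theta)=f(\theta)+\sigma(Z+\zeta)$ with $|\zeta|\le B$. The function $y\mapsto(v-|y|)_+$ is $1$-Lipschitz and has integral $v^2$, which gives (a) and (b).

For (c), the improvement is at least $r/2$ when $|Z+\zeta|\le\frac12\min\{1,r/\sigma\}$. This event has probability at least $\phi(B+1)\min\{1,r/\sigma\}$.

For (d), the left side equals $\mathbb E\min\{v,|\eta_t(\theta)|\}$. With probability at least $\Phi(-1)$, we have $|\eta_t(\theta)|\ge|\mu_t(\theta)|+\sigma\ge(|f(\theta)|+\sigma)/(B+1)$. ∎

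Applying (a) at a root and (d) at the selected point gives the following.

**Corollary 3 (Accuracy of the Selected Point).** Let $K:=(B+1)^2/\Phi(-1)$. If $\theta_{t+1}$ maximizes $\widetilde{\mathrm{EI}}_t$ over a set containing a root $\theta^*$ with $K\sigma_t(\theta^*)<v_t$, then
$$
|f(\theta_{t+1})|+\sigma_t(\theta_{t+1})\le K\sigma_t(\theta^*).
$$

The next result explains why the dimension does not affect the order. It says that the selected evaluation carries no information about derivatives along the level set of the metamodel.

**Proposition 4 (Invariance of Tangential Uncertainty).** Let $\nu>1$ and $v_t>0$. Suppose that $\theta:=\theta_{t+1}$ is interior to $\Theta$ and that $\nabla\mu_t(\theta)\ne0$. Then $\nabla\mu_{t+1}(\theta)$ is a multiple of $\nabla\mu_t(\theta)$, and
$$
G_{t+1}(\theta)e=G_t(\theta)e\qquad\text{for all }e\perp\nabla\mu_t(\theta).
$$

*Proof.* The acquisition function vanishes on $\Theta_t$ and is positive elsewhere, so $\sigma_t(\theta)>0$. Write it as $A(\mu_t,\sigma_t)$, where $A(\mu,\sigma)=\mathbb E(v_t-|\mu+\sigma Z|)_+$ is smooth for $\sigma>0$. The derivative
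$$
A_\mu=\mathbb P(-v_t<\mu+\sigma Z<0)-\mathbb P(0<\mu+\sigma Z<v_t)
$$
vanishes only at $\mu=0$. There, $A_\sigma=-\mathbb E[|Z|;\ \sigma|Z|<v_t]<0$. Hence $A_\mu$ and $A_\sigma$ never vanish together.

At the maximizer, $A_\mu\nabla\mu_t+A_\sigma\nabla\sigma_t=0$. Since $\nabla\mu_t(\theta)\ne0$, we must have $A_\sigma\ne0$, so $\nabla\sigma_t(\theta)$ is a multiple of $\nabla\mu_t(\theta)$. Differentiating $\sigma_t^2(\theta)=\|\Pi_tk_\theta\|_{\mathcal H}^2$ gives, for every $e$,
$$
\partial_e\sigma_t(\theta)=\langle G_t(\theta)e,N_{t+1}\rangle=\partial_eN_{t+1}(\theta).
$$
These quantities therefore vanish for $e\perp\nabla\mu_t(\theta)$, and both claims follow from (3). ∎

## 3 Convergence Order of Root-Finding Expected Improvement

### 3.1 Calibration with Several Parameters

We impose the following conditions. The first is Assumption 2(a)–(b) of [3], applied to $f$.

**Assumption 1 (Regularity Conditions on the Roots).**

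(a) $\Theta^*$ is nonempty.

(b) There is $g>0$ such that $|f(\theta)|\ge g\,\mathrm{dist}(\theta,\Theta^*)$ for all $\theta\in\Theta$.

**Assumption 2 (Regularity Conditions on the Start of the Search).** For some $h>0$ and $\rho\in(0,1]$:

(a) Every point of $\Theta$ is within distance $h$ of $\Theta_p$.

(b) The points of $\Theta_p$ are at least $\rho h$ apart.

(c) The second selected point satisfies $\mathrm{dist}(\theta_{p+2},\partial\Theta)>h$.

A regular grid satisfies Assumption 2(a)–(b), and Assumption 2(c) can be checked after two iterations.

**Theorem 5 (Dimension-Free Order of Convergence).** Let $\nu>1$. There is $h_0=h_0(k,d,B,g,\rho)>0$ such that, under Assumptions 1 and 2 with $h\le h_0$, either (RF-EI) hits a root exactly or all of the following hold.

(a) $|f(\theta_{t+1})|\le Ch^{\nu-1}v_t\le v_t/2$ for every $t\ge p$.

(b) The iterates converge to a root $\theta^*$ along a curve. Precisely, $\theta_t=\Gamma(f(\theta_t))$ for all large $t$, where $\Gamma(0)=\theta^*$ and $\Gamma$ is of class $C^\alpha$ near $0$ for every noninteger $\alpha\in(1,\nu)$.

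(c) The order of convergence is at least $q_\nu$.

The proof is in Appendix B. By (b), $\|\theta_t-\theta^*\|=O(v_t)$, so the parameters converge with the same order. Part (a) does not use Assumption 2(c), and it gives $|f(\theta_{p+2})|\le v_p\le Ch$. Consequently, Assumption 2(c) holds automatically for small $h$ whenever $f$ has no root on $\partial\Theta$.

The idea of the proof is that, by Proposition 4, the $d-1$ tangential derivatives remain uncertain even after infinitely many evaluations. There are therefore $d-1$ functions in $\mathcal H$ that have independent gradients at $\theta^*$ and vanish at every iterate. Their common zero set is the curve $\Gamma$. Along this curve, the predictive standard deviation is bounded by the error of one-dimensional polynomial interpolation.

We next show that no other method guarantees more. The following is a finite-smoothness analogue of the barrier in [7].

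**Theorem 6 (Optimality of the Order).** Let $\nu>1$, and consider any deterministic method that selects each $\theta_{t+1}\in\Theta$ from the previous function values. For every $f_0\in\mathcal H$ and $\delta>0$, there is $f$ with $\|f-f_0\|_{\mathcal H}\le\delta$ on which $v_t\ge\exp(-Cq_\nu^{\,t})$ for all $t$.

The proof is in Appendix C.

**Corollary 7 (Exact Order).** Let $\nu>1$. Suppose $f_0\in\mathcal H$ has a nonempty root set that avoids $\partial\Theta$ and on which $\nabla f_0\ne0$. Fix $\rho$ and a deterministic tie-breaking rule. There is a neighborhood of $f_0$ in $\mathcal H$ such that, for every design satisfying Assumption 2(a)–(b) with $h$ small enough, (RF-EI) has order at least $q_\nu$ on the whole neighborhood and exactly $q_\nu$ on a dense subset of it.

*Proof.* Functions close to $f_0$ in $\mathcal H$ are close to it in $C^1$. They satisfy Assumption 1 with a common $g$ and are uniformly bounded away from zero on $\partial\Theta$. Apply Theorems 5 and 6. ∎

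### 3.2 Calibration with One Parameter

For one parameter and a single simple root, the initial design can be arbitrary. The result also covers RSS and the squared exponential kernel used in [3], for which we set $\nu=\infty$.

**Theorem 8 (Order from an Arbitrary Initial Design).** Let $d=1$ and $1<\nu\le\infty$. Suppose $f$ has a unique root $\theta^*$ in $\Theta$, and $f'(\theta^*)\ne0$. From any initial design, with or without RSS, (RF-EI) has order at least $q_\nu$. In particular, the order is at least $2$ for the squared exponential kernel.

The proof is in Appendix B.3.

### 3.3 Calibration with Rough Kernels

For $\nu<1$, convergence is only polynomial, however smooth $f$ may be.

**Proposition 9 (Slow Convergence for Rough Kernels).** Let $\nu<1$, and let $f$ be Lipschitz on $\Theta$ and satisfy Assumption 1. Unless (RF-EI) hits a root exactly, $v_t\ge c\,t^{-\nu/(1-\nu)}$ for all $t$.

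*Proof.* Consider the segment from the best design point to a nearest root. On it, $|f|\le Cv_t$. If $\sigma_t\le v_t$ at the root, then $\widetilde{\mathrm{EI}}_t\ge cv_t$ there by Lemma 2(c). Otherwise, some point of the segment has $\sigma_t=v_t$ and $|\mu_t|\le Cv_t$. The predictive density at that point is at least $c/v_t$ on $[-v_t,v_t]$, so again $\widetilde{\mathrm{EI}}_t\ge cv_t$.

Lemma 2(b) now gives $\sigma_t(\theta_{t+1})\le Cv_t$, and Lemma 1(a) gives $\mathrm{dist}(\theta_{t+1},\Theta_t)\le Cv_t^{1/\nu}$. Hence $v_{t+1}\ge v_t-Cv_t^{1/\nu}$. If $v_t$ does not tend to zero, there is nothing to prove. If it does, the increments of $v_t^{-(1-\nu)/\nu}$ are eventually bounded, which gives the claim. ∎

## 4 Worst-Case Cost with and without a Root

We now drop Assumptions 1 and 2 and ask what a given budget guarantees.

The benchmark is the minimax rate $T^{-\nu/d}$, and the argument of [4, Theorem 1] carries over to $r_T$. To attain the rate, evaluate successively finer dyadic grids, each followed by a minimizer of $|\mu_t|$, and apply Lemma 1(b). To see that no deterministic method improves on it, take a function that equals $cT^{-\nu/d}$ on $\Theta$ and subtract a bump of twice that height inside an unvisited ball of radius of order $T^{-1/d}$.

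### 4.1 Sharp Worst-Case Rate

**Theorem 10 (Worst-Case Rate of Root-Finding Expected Improvement).** Fix $\nu>0$, $d$, $B>0$ and an initial design. There are $c,C>0$ such that the following hold for all large $T$.

(a) For every $f$ with $\|f\|_{\mathcal H}\le B$, (RF-EI) has $r_T\le CT^{-\nu/(2d)}$.

(b) There are two infinitely differentiable functions of norm at most $B$, one with a root and one strictly positive on $\Theta$, on each of which $r_T\ge cT^{-\nu/(2d)}$. This holds with or without RSS.

The proof is in Appendix D. The loss arises when $f$ is nearly flat at a small height $\varepsilon$ in some region. An unexplored point has acquisition value only $O(\varepsilon^2)$, while a point in the flat region with $\sigma_t\le\varepsilon/2$ has value of order $\sigma_t$. The search therefore resolves the flat region to accuracy $\varepsilon^2$ before leaving it, although accuracy of order $\varepsilon$ already rules out a root there.

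Jeon and Shashaani [3, Section 4.3] argue that, when $f>0$, the root-finding and standard criteria asymptotically select the same points. Theorem 10 shows that the two nevertheless have different worst-case rates on positive functions, since standard EI attains $T^{-\nu/d}$ (see [4] and the end of Appendix D.1). Using the two-sided criterion when no root exists can square the required budget.

### 4.2 Safeguarding the Search

The loss can be detected from the acquisition value itself. In the spirit of classical hybrid root finders [8, 14], we accept the fast step only when it promises substantial progress.

**Algorithm 1: Safeguarded root-finding expected improvement**

1. **Initialization:** choose an initial design and a fallback method $\mathcal M$ that uses only its own evaluations.
2. Fit the metamodel to all evaluations and maximize $\widetilde{\mathrm{EI}}_t$ over $\Theta$.
3. If the maximum exceeds $v_t/2$, evaluate the maximizer. Otherwise, make the next evaluation of $\mathcal M$.
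4. Return to step 2.

**Proposition 11 (Simultaneous Optimality).** Let $0<\varepsilon\le B$. If $\mathcal M$ alone reaches gap at most $\varepsilon$ in $n(\varepsilon)$ evaluations, then Algorithm 1 does so in at most
$$
p+n(\varepsilon)+16B^2+\log_{4/3}(B/\varepsilon)+1
$$
evaluations. Under the conditions of Theorem 5, Algorithm 1 coincides with (RF-EI).

*Proof.* If $|\mu|\ge v/2$, then $(v-|\mu+x|)_++(v-|\mu-x|)_+\le v$ for every $x$. By the symmetry of $Z$, an accepted point therefore has $|\mu_t|<v_t/2$. By Lemma 2(b), it also has $\sigma_t<v_t$. Hence an accepted step either gives $v_{t+1}\le\frac34v_t$ or satisfies
$$
|\langle f,N_{t+1}\rangle|=\frac{|f(\theta_{t+1})-\mu_t(\theta_{t+1})|}{\sigma_t(\theta_{t+1})}>\frac14 .
$$
Since $v_p\le B$, the first case occurs at most $\log_{4/3}(B/\varepsilon)+1$ times while $v_t>\varepsilon$. By Bessel's inequality, the second occurs at most $16B^2$ times. All other steps advance $\mathcal M$.

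Under the conditions of Theorem 5, inequality (5) in Appendix B and Lemma 2(a) give $v_t-\max\widetilde{\mathrm{EI}}_t\le(B+1)v_t/(2K)<v_t/2$. Every step is then accepted. ∎

With the grid method above as $\mathcal M$, Algorithm 1 has both the minimax rate and the optimal order, and it requires no knowledge of $B$.

## 5 Conclusion

Root-finding expected improvement behaves like a generalized secant method along a curve of its own choosing. It reaches the highest order that the smoothness class allows, in any dimension. Its worst-case cost is the square of the minimax cost, and an acceptance test removes this loss.

Three remarks delimit these results. First, the order is dimension-free, but the initial design in Theorem 5 has on the order of $h^{-d}$ points. Second, for $d\ge2$ we have not determined the order under RSS, for the squared exponential kernel, or for searches that run along the boundary. Third, the analysis assumes a fixed kernel, exact evaluations and exact maximization of the acquisition function. It does not cover estimated length-scales or stochastic kriging.

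## Appendix A: Proof of the Bounds on the Predictive Standard Deviation

This appendix proves Lemma 1.

**Part (a).** We may assume $\theta\notin\Theta_t$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. Let $e_a:=(\theta-a)/\|\theta-a\|$, and define
$$
u(x):=\psi\Big(\frac{x-\theta}{r}\Big)\prod_{a\in\Theta_t,\ \|\theta-a\|<r}\frac{e_a^\top(x-a)}{r}.
$$
Then $u\in\mathcal I_t$ and $u(\theta)=\prod_{a\in\Theta_t}\min\{1,\|\theta-a\|/r\}$. The function $x\mapsto u(\theta+rx)$ has Sobolev norm bounded in terms of $j$. Dilation by $r\le1$ multiplies the $H^{\nu+d/2}$ norm by at most $r^{-\nu}$, so $\|u\|_{\mathcal H}\le C_jr^{-\nu}$. The claim follows from (2).

**Part (b).** Let $Q\subset\Theta$ be a cube of side $r=\Lambda h\le1$, where $\Lambda$ is a large constant. Fix an integer $m>\max\{\nu,1\}$. By the Cauchy–Schwarz inequality,
$$
\int_{\|\omega\|>1/r}\|\omega\|^a|\hat u(\omega)|\,d\omega\le Cr^{\nu-a}\quad(0\le a<\nu),\qquad
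\int_{\|\omega\|\le1/r}\|\omega\|^m|\hat u(\omega)|\,d\omega\le Cr^{\nu-m}.
$$
Split $u$ at frequency $1/r$, and let $P$ be the Taylor polynomial of degree $m-1$ of the low-frequency part at the center of $Q$. Rescale $Q$ to the unit cube. The two bounds show that $u-P$ has supremum norm at most $Cr^\nu$. When $\nu>1$, its $C^{1+\beta}$ norm is also at most $Cr^\nu$.

The design points in $Q$ form a $(C/\Lambda)$-net of the rescaled cube, and $|P|\le Cr^\nu$ at each of them. All norms on polynomials of degree less than $m$ are equivalent, so
$$
\sup|P|\le Cr^\nu+(C/\Lambda)\sup|P|.
$$
For large $\Lambda$, this gives $\sup|P|\le Cr^\nu$, and the same bound follows for its $C^{1+\beta}$ norm. Undoing the rescaling proves the claims for points in a common cube. For more distant points, the Hölder bound follows from the gradient bound.

**Part (c).** The restriction of $\mathcal H$ to $\Theta$ agrees, with equivalent norms, with the restriction of the $2$-periodic Sobolev space of order $\nu+d/2$. The latter has kernel
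$$
\sum_{j\in\mathbb Z^d}\lambda_je^{i\pi j^\top(\theta-\theta')},\qquad\lambda_j=(1+\|j\|^2)^{-\nu-d/2}.
$$
By (2), we may use this kernel at the cost of a constant factor in $\varepsilon$, and we may assume $\varepsilon\le1$.

Let $\mathbf K$ be its Gram matrix at the $n$ points. The determinant of $\mathbf K$ is the product of the successive predictive variances, so it is at least $\varepsilon^{2n}$. Minkowski's determinant inequality gives $\det(I+\mathbf K/\varepsilon^2)\ge2^n$.

Now write $\mathbf K=FF^*$, where column $j$ of $F$ has squared norm $n\lambda_j$. Apply Sylvester's identity and Hadamard's inequality to finite truncations of $F$, and pass to the limit. Comparing the resulting sum with an integral gives
$$
n\log2\le\sum_{j\in\mathbb Z^d}\log\big(1+n\lambda_j/\varepsilon^2\big)\le C\,(n/\varepsilon^2)^{d/(2\nu+d)}.
$$
Rearranging yields $n\le C\varepsilon^{-d/\nu}$. ∎

## Appendix B: Proof of the Order of Convergence

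This appendix proves Theorems 5 and 8. Throughout, we assume that $v_t>0$ for all $t$.

### B.1 Convergence along a Curve

**Lemma 12 (Order along a Curve).** Let $1<\nu\le\infty$. Let $\Gamma$ map a neighborhood of $0\in\mathbb R$ into $\mathbb R^d$ and be of class $C^\alpha$ for every noninteger $\alpha\in(1,\nu)$. Suppose that, for all large $t$,
$$
\theta_t=\Gamma(f(\theta_t)),\qquad |f(\theta_{t+1})|\le\min\{v_t/2,\ K\sigma_t(\Gamma(0))\}.
$$
Then the order is at least $q_\nu$.

*Proof.* Fix $\alpha=m+\vartheta<\nu$, with $m\ge1$ an integer and $0<\vartheta<1$. Write $y_t=f(\theta_t)$. For large $t$, these values are distinct and $|y_t|=v_t\to0$.

Let $u\in\mathcal I_t$ have norm at most one. Then $F:=u\circ\Gamma$ has uniformly bounded $C^\alpha$ norm near $0$ and vanishes at $y_t,\dots,y_{t-m}$. By Rolle's theorem, $F^{(m)}$ has a zero in $[-v_{t-m},v_{t-m}]$, so $|F^{(m)}|\le Cv_{t-m}^\vartheta$ on that interval. The interpolation remainder for the nodes $y_t,\dots,y_{t-m+1}$ gives
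$$
|F(0)|\le C\,v_t\cdots v_{t-m+1}\,v_{t-m}^\vartheta .
$$
Taking the supremum over $u$ and using (2), we obtain
$$
v_{t+1}\le C_1\prod_{j=0}^m v_{t-j}^{\,w_j(\alpha)}.
$$
The numbers $b_t:=\log(1/v_t)-(\log C_1)/(\alpha-1)$ are eventually positive and satisfy $b_{t+1}\ge\sum_jw_j(\alpha)b_{t-j}$. Induction with (1) gives $b_t\ge cq_\alpha^{\,t}$ for large $t$. Letting $\alpha\uparrow\nu$ completes the proof. ∎

### B.2 Proof of Theorem 5

Let $\tau:=h^{\nu-1}$, with $h\le1$. Constants without subscripts depend only on $k,d,B,g$. Let $L$ be a common Lipschitz constant for functions of norm at most $B$. For $t\ge p$ and $\theta,\theta'\in\Theta$, Lemma 1(b) gives

$$
\begin{gathered}
\|G_t(\theta)\|\le C\tau,\qquad \|\nabla\mu_t(\theta)-\nabla f(\theta)\|\le C\tau,\\
\|G_t(\theta)-G_t(\theta')\|\le C\tau\big(\|\theta-\theta'\|/h\big)^\beta .
\end{gathered}
\tag{4}
$$

**Step 1. Contraction.** By Assumption 1, some root lies within $v_t/g$ of the best design point. By (4), $\sigma_t$ is $C\tau$-Lipschitz on $\Theta$, so $\min_{\Theta^*}\sigma_t\le C\tau v_t$. For small $h$, Corollary 3 yields

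$$
|f(\theta_{t+1})|+\sigma_t(\theta_{t+1})\le K\min_{\Theta^*}\sigma_t\le C\tau v_t\le v_t/2,\qquad t\ge p.
\tag{5}
$$

This proves part (a). In particular, $v_t=|f(\theta_t)|$ for $t>p$. We also have $v_p\le Lh$.

**Step 2. Persistence of tangential uncertainty.** Wherever $\nabla\mu_t(\theta)\ne0$, define
$$
\ell_t(\theta):=\min\big\{\|G_t(\theta)e\|_{\mathcal H}:\ \|e\|=1,\ e\perp\nabla\mu_t(\theta)\big\}.
$$
If $d=1$, set $\ell_t:=\tau$.

*Claim.* For every $\gamma\in(0,1]$, there are $\varepsilon_\gamma,h_\gamma\in(0,1]$ with the following property. Suppose that $h\le h_\gamma$ and that, for some $s\in\{p,p+1\}$, the points of $\Theta_s$ are at least $\gamma h$ apart and $v_s\le\varepsilon_\gamma h$. Then $\theta_t$ converges, and
$$
\inf_{t>s}\|\nabla\mu_t(\theta_t)\|>0,\qquad\inf_{t>s}\ell_t(\theta_t)>0 .
$$

We will choose constants $\lambda,\kappa,D,\varepsilon_\gamma,h_\gamma$ in this order. They may depend on $\gamma$, as may $c_\gamma$ and $C_\gamma$, but not on $h$.

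*The starting point.* Lemma 1(a) with $r=\gamma h/2$ gives
$$
\sigma_s(\theta)\ge2\lambda\tau\,\mathrm{dist}(\theta,\Theta_s)\qquad\text{whenever }\theta\in\mathbb R^d,\ \mathrm{dist}(\theta,\Theta_s)\le h,
\tag{6}
$$
for some $\lambda\in(0,\frac12]$. By (5) and (6), there is $\xi\in\Theta_s$ with $\|\theta_{s+1}-\xi\|\le C_\gamma v_s$. It follows that $|f(\xi)|\le C_\gamma h$.

Let $z$ be a root nearest to $\xi$, so that $0<\|z-\xi\|\le C_\gamma h$. Every point of the segment from $z$ to $\xi$ also has $z$ as a nearest root. Assumption 1(b) therefore implies $\|\nabla f(z)\|\ge g$.

For $\kappa\in(0,\gamma/2]$, let $U:=\{\theta\in\Theta:\|\theta-\xi\|\le\kappa h\}$. If $h_\gamma$ is small, then (4) and the Hölder continuity of $\nabla f$ give
$$
\|\nabla\mu_t\|\ge g/2\quad\text{on }U,\qquad t\ge p.
\tag{7}
$$
Letting $\theta\to\xi$ along lines in (6) shows that $\ell_s(\xi)\ge2\lambda\tau$.

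The gradients $\nabla\mu_t$ are uniformly $\beta$-Hölder. By (7), the hyperplanes orthogonal to them at $\theta,\theta'\in U$ differ by a rotation within $C\|\theta-\theta'\|^\beta$ of the identity. Together with (4), this gives
$$
|\ell_t(\theta)-\ell_t(\theta')|\le C\tau\big(\|\theta-\theta'\|/h\big)^\beta,\qquad\theta,\theta'\in U.
\tag{8}
$$

*A bound on the step length.* Suppose that $t>s$, that $\theta_t,\theta_{t+1}\in U$, and that $\ell_t(\theta_t)\ge\lambda\tau$. Split $e:=\theta_{t+1}-\theta_t$ into components $e_\parallel$ and $e_\perp$, parallel and orthogonal to $\nabla\mu_t(\theta_t)$. By (7) and (4),
$$
\|e_\parallel\|\le\frac2g\,|\nabla\mu_t(\theta_t)^\top e|,\qquad
\lambda\tau\|e_\perp\|\le\|G_t(\theta_t)e\|_{\mathcal H}+C\tau\|e_\parallel\|.
$$
Hence
$$
\|e\|\le\frac C\lambda\Big(|\nabla\mu_t(\theta_t)^\top e|+\tau^{-1}\|G_t(\theta_t)e\|_{\mathcal H}\Big).
$$
We replace both linear terms by increments, using (4), the Hölder continuity of $\nabla\mu_t$, and $\Pi_tk_{\theta_t}=0$. Since $\|e\|\le2\kappa h$, this gives
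$$
\|e\|\le\frac C\lambda\Big(|\mu_t(\theta_{t+1})-\mu_t(\theta_t)|+\tau^{-1}\sigma_t(\theta_{t+1})+\kappa^\beta\|e\|\Big).
$$
By (5) and $|f-\mu_t|\le B\sigma_t$, the first two terms in parentheses are at most $Cv_t$. Choose $\kappa$ so small that the last term can be absorbed on the left. Then
$$
\|\theta_{t+1}-\theta_t\|\le Dv_t .
\tag{9}
$$
We enlarge $D$ so that also $\|\theta_{s+1}-\xi\|\le Dv_s$.

*The induction.* Put $\xi_s:=\xi$ and $\xi_j:=\theta_j$ for $j>s$. We show that $\|\xi_{j+1}-\xi_j\|\le Dv_j$ for all $j\ge s$. This holds for $j=s$. Let $t>s$, and suppose it holds for $s\le j<t$.

Since $v_j\le2^{s-j}\varepsilon_\gamma h$, the points $\xi_s,\dots,\xi_t$ lie within $2D\varepsilon_\gamma h$ of $\xi$. We take $\varepsilon_\gamma$ so small that this distance is at most $\kappa h/2$.

We first check that $\theta_{t+1}\in U$. If not, the open ball of radius $\kappa h/2$ about $\theta_{t+1}$ contains none of $\theta_{s+1},\dots,\theta_t$ and at most one point of $\Theta_s$. Lemma 1(a) then gives
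$$
\sigma_t(\theta_{t+1})\ge c_\gamma\tau\,\mathrm{dist}(\theta_{t+1},\Theta_s)\ge c_\gamma\tau\,\frac{v_s-v_{t+1}}{L}\ge\frac{c_\gamma\tau v_s}{2L}.
$$
However, (5) gives $\sigma_t(\theta_{t+1})\le C\tau v_{s+1}\le C\tau^2v_s$. This is a contradiction when $h_\gamma$ is small.

Thus $U$ contains $\theta_{s+1}$ and $\theta_{s+2}$, one of which is $\theta_{p+2}$. Its diameter is at most $h$, so it avoids $\partial\Theta$ by Assumption 2(c). Proposition 4 and (7) now give $\ell_{j+1}(\xi_{j+1})=\ell_j(\xi_{j+1})$ for $s\le j<t$. Combining these equalities with (8),
$$
\ell_t(\theta_t)\ge\ell_s(\xi)-C\tau\sum_{j=s}^{t-1}\Big(\frac{Dv_j}{h}\Big)^\beta
\ge2\lambda\tau-\frac{C\tau(D\varepsilon_\gamma)^\beta}{1-2^{-\beta}}\ge\lambda\tau,
$$
provided $\varepsilon_\gamma$ is small. Hence (9) applies, which completes the induction.

The steps are therefore summable, the iterates after time $s$ remain in $U$, and $\ell_t(\theta_t)\ge\lambda\tau$ for all $t>s$. With (7), this proves the claim.

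**Step 3. The claim applies at time $p$ or $p+1$.** If $v_p\le\varepsilon_\rho h$, apply the claim with $s=p$ and $\gamma=\rho$. Otherwise,
$$
\mathrm{dist}(\theta_{p+1},\Theta_p)\ge\frac{v_p-v_{p+1}}{L}\ge\frac{\varepsilon_\rho h}{2L}.
$$
The points of $\Theta_{p+1}$ are then at least $\gamma h$ apart, where $\gamma:=\min\{\rho,\varepsilon_\rho/(2L)\}$ does not depend on $h$. Moreover, $v_{p+1}\le C\tau Lh\le\varepsilon_\gamma h$ for small $h$. The claim applies with $s=p+1$.

**Step 4. Construction of the curve.** Let $\theta^*:=\lim\theta_t$, which is a root. The decreasing projections $\Pi_t$ converge strongly to the projection $\Pi_\infty$ onto $\mathcal I_\infty:=\bigcap_t\mathcal I_t$. Define $\mu_\infty:=f-\Pi_\infty f$ and $G_\infty e:=\Pi_\infty\partial_ek_{\theta^*}$. Then
$$
\nabla\mu_t(\theta_t)\to\nabla\mu_\infty(\theta^*),\qquad G_t(\theta_t)\to G_\infty .
$$
By the claim, $\nabla\mu_\infty(\theta^*)\ne0$, and $G_\infty$ is injective on the hyperplane $E$ orthogonal to this gradient.

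Take a basis $e_1,\dots,e_{d-1}$ of $E$, and set
$$
u_i:=G_\infty e_i\in\mathcal I_\infty,\qquad\Psi:=(\mu_\infty,u_1,\dots,u_{d-1}):\mathbb R^d\to\mathbb R^d .
$$
Suppose that $\partial_e\Psi(\theta^*)=0$. The first coordinate shows that $e\in E$. The others give $\langle G_\infty e,G_\infty e_i\rangle=\partial_eu_i(\theta^*)=0$ for every $i$. Hence $G_\infty e=0$, and so $e=0$.

The Jacobian of $\Psi$ at $\theta^*$ is therefore invertible. The coordinates of $\Psi$ belong to $\mathcal H$, so its local inverse is of class $C^\alpha$ for every noninteger $\alpha\in(1,\nu)$.

We have $\Psi(\theta_t)=(f(\theta_t),0,\dots,0)$ for every $t$, and thus $\Psi(\theta^*)=0$. Part (b) holds with $\Gamma(y):=\Psi^{-1}(y,0,\dots,0)$. Part (c) follows from (5) and Lemma 12. ∎

### B.3 Proof of Theorem 8

The Hilbert space of the squared exponential kernel embeds continuously in every Sobolev space [4, Section 3.1]. Lemma 2, Corollary 3 and Lemma 12 therefore apply to it as well.

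Every interval selected by RSS contains the unique root, so $\theta^*$ is feasible at every iteration. By Lemma 2(c) and (a),
$$
cv_t^2\le\widetilde{\mathrm{EI}}_t(\theta^*)\le\widetilde{\mathrm{EI}}_t(\theta_{t+1})\le v_t-v_{t+1}+(B+1)\sigma_t(\theta_{t+1}).
$$
The right side tends to zero, because $v_t$ is monotone and $\sigma_t(\theta_{t+1})\le C\,\mathrm{dist}(\theta_{t+1},\Theta_t)\to0$ by compactness. Hence $v_t\to0$.

The root is unique and simple, so $|f(\theta)|\ge c|\theta-\theta^*|$ on $\Theta$, and the design points accumulate at $\theta^*$. Thus there are $\delta_t\to0$ such that, for large $t$, the best design point and one other lie within $\delta_t$ of $\theta^*$.

Every $u\in\mathcal I_t$ has a critical point between these two points. If $\|u\|_{\mathcal H}\le1$, it follows that $|u(\theta^*)|\le C\delta_t^\beta v_t$. Therefore $\sigma_t(\theta^*)=o(v_t)$. By Corollary 3, the hypotheses of Lemma 12 hold with $\Gamma$ the local inverse of $f$. ∎

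## Appendix C: Proof of the Optimality of the Order

This appendix proves Theorem 6. We construct $f$ while running the method. When the method queries $\theta_t$, set
$$
f_t:=f_{t-1}\pm\delta2^{-t}N_t,
$$
using the sign of $f_{t-1}(\theta_t)$, or $+$ if this value is zero. Here $\Pi_0$ is the identity, and $N_t:=0$ for a repeated point. Return the value $f_t(\theta_t)$.

The limit $f$ satisfies $\|f-f_0\|_{\mathcal H}\le\delta$. Later corrections vanish at $\theta_t$, so $f$ is consistent with all returned values. By the choice of signs,
$$
|f(\theta_t)|\ge\delta2^{-t}\sigma_{t-1}(\theta_t).
\tag{10}
$$
In particular, $v_t>0$ for all $t$.

Let $L\ge\|f\|_{\mathcal H}$ be a Lipschitz constant of $f$, and let $m:=\lceil\nu\rceil-1$. Suppose that $t>m$ and $v_{t+1}\le v_t/2$. Then, for all $i\le t$,
$$
\|\theta_{t+1}-\theta_i\|\ge\frac{|f(\theta_i)|-v_{t+1}}{L}\ge\frac{v_i}{2L}.
$$
The open ball of radius $r=v_{t-m}/(2L)$ about $\theta_{t+1}$ therefore contains at most the last $m$ points of $\Theta_t$. Lemma 1(a) gives
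$$
\sigma_t(\theta_{t+1})\ge c\,v_{t-m}^\nu\prod_{j=0}^{m-1}\frac{v_{t-j}}{v_{t-m}}=c\prod_{j=0}^mv_{t-j}^{\,w_j(\nu)} .
$$
With $b_t:=\log(L/v_t)\ge0$, inequality (10) now implies
$$
b_{t+1}\le\sum_{j=0}^mw_j(\nu)\,b_{t-j}+Ct .
$$
This also holds when $v_{t+1}>v_t/2$, because $w_0(\nu)=1$.

By (1), the quantities $M_t:=\max_{i\le t}b_iq_\nu^{-i}$ satisfy $M_{t+1}\le M_t+Ctq_\nu^{-t-1}$ for $t>m$. They are therefore bounded, which proves the theorem. ∎

## Appendix D: Proof of the Worst-Case Rate

This appendix proves Theorem 10.

### D.1 Upper Bound

Apply Lemma 2(c) at a minimizer of $|f|$. Since $\sigma_t\le1$ and $r_t\le B$,
$$
\widetilde{\mathrm{EI}}_t(\theta_{t+1})\ge cr_t^2 .
\tag{11}
$$
Let $S_t:=\max\{\sigma_t(\theta_{t+1}),\sigma_t(\theta_{t+2})\}$. At time $t$, the point $\theta_{t+1}$ has acquisition value at least that of $\theta_{t+2}$. Lemma 2(a), applied at both points, gives
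$$
v_t-v_{t+1}\ge v_t-|f(\theta_{t+2})|-2(B+1)S_t .
$$
Thus $v_{t+1}-|f(\theta_{t+2})|\le2(B+1)S_t$. Applying (11) and Lemma 2(a) at time $t+1$, we obtain
$$
cr_{t+1}^2\le\widetilde{\mathrm{EI}}_{t+1}(\theta_{t+2})\le3(B+1)S_t .
$$
For each $t=p,p+2,\dots$ with $t+2\le T$, select whichever of $\theta_{t+1},\theta_{t+2}$ attains $S_t$. This gives $\lfloor(T-p)/2\rfloor$ points, each with predictive standard deviation at least $cr_T^2$ given the earlier selected points. If $r_T>0$, Lemma 1(c) yields $\lfloor(T-p)/2\rfloor\le Cr_T^{-2d/\nu}$, which proves part (a).

For comparison, consider standard EI on a positive $f$. Lemma 2(a) holds unchanged, while the acquisition value at a minimizer is at least $\Phi(-B)\,r_t$. Using this in place of (11), the same argument gives $r_T\le CT^{-\nu/d}$.

### D.2 Lower Bound

We hide the minimum of $|f|$ behind a ridge, a device that also appears in Bull's analysis of estimated priors [4].

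Choose concentric closed balls $D_1\subset D_2\subset D_3$ of radii $R,2R,3R$, contained in the interior of $\Theta$ and disjoint from $\Theta_p$. Choose smooth, compactly supported functions with values in $[0,1]$ as follows:

- $\chi=1$ on $\Theta$.
- $\psi_0$ is supported in $D_3$, equals $1$ on $D_2\setminus D_1$, and vanishes at the center.
- $\psi_1$ is supported in $D_1$ and equals $1$ at the center.

Define
$$
f:=\varepsilon\chi+a\psi_0-b\varepsilon\psi_1,\qquad b\in\{2,\tfrac12\}.
$$
Fix $a>0$ so small that $\|f\|_{\mathcal H}\le B$ whenever $0<\varepsilon\le a/4$. If $b=2$, then $f$ has a root. If $b=\frac12$, then $\min_\Theta f=\varepsilon/2$.

Suppose that none of the first $t$ evaluations lies in $D_2$, where $t\ge p$. Then all observed values are positive, so RSS is inactive. Moreover, $v_t=\varepsilon$ and $r_t\ge\varepsilon/2$. We compare the acquisition values inside and outside $D_2$.

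*Inside $D_2$.* On $D_1$, Lemma 1(a) gives $\sigma_t\ge cR^\nu$. At a point of $D_2\setminus D_1$, either $\sigma_t\ge a/(4B)$ or $\mu_t\ge3a/4$. In the latter case, the predictive density on $[-\varepsilon,\varepsilon]$ is at most
$$
\sigma_t^{-1}\phi\big(a/(2\sigma_t)\big)\le1/a .
$$
In every case, Lemma 2(b) gives $\widetilde{\mathrm{EI}}_t\le C_0\varepsilon^2$ on $D_2$, with $C_0$ independent of $t$ and $\varepsilon$.

*Outside $D_2$.* Fix a cube $Q\subset\Theta\setminus D_3$ that contains $\theta_1$. Then $f=\varepsilon$ on $Q$. For $t\le T$, some point of $Q$ is at distance at least $cT^{-1/d}$ from $\Theta_t$. Lemma 1(a) gives $\max_Q\sigma_t\ge c_0T^{-\nu/d}$.

Let $M:=2C_0/\phi(B+2)$, and choose $\varepsilon$ by
$$
M\varepsilon^2=c_0T^{-\nu/d}.
$$
For large $T$, we have $\varepsilon\le a/4$ and $2M\varepsilon^2\le\varepsilon$.

Since $\sigma_t(\theta_1)=0$, some $\theta\in Q$ has $\sigma_t(\theta)=M\varepsilon^2$. At this point, $\eta_t(\theta)=\varepsilon+M\varepsilon^2(Z+\zeta)$ with $|\zeta|\le B$. On the event $-2\le Z+\zeta\le-1$, the improvement is at least $M\varepsilon^2$. Therefore
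$$
\widetilde{\mathrm{EI}}_t(\theta)\ge\phi(B+2)M\varepsilon^2=2C_0\varepsilon^2 .
$$

It follows that $\theta_{t+1}\notin D_2$. By induction, none of the first $T$ evaluations lies in $D_2$, and so $r_T\ge\varepsilon/2=cT^{-\nu/(2d)}$. ∎
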